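# The Discrete Basis Problem under One-Sided Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discrete Basis Problem asks for $k$ Boolean vectors whose disjunctions approximate the rows of a Boolean matrix. For fixed $k$ it has a polynomial-time approximation scheme when both kinds of error cost the same. We study its approximability when one kind of error is forbidden. Throughout, $k$ is a fixed constant.

If every 1 must be covered, the best polynomial-time ratio is $\Theta(k^2)$ unless $\mathcal P=\mathcal{NP}$. We give a $2(k+1)^2$-approximation and prove that a ratio of $\Omega(k^2)$ is NP-hard for all large $k$.

If no 0 may be covered, we give constant ratios for $k\le2$, and prove that a ratio of $N^{1/2-\delta}$ is NP-hard for every $k\ge3$, where $N$ is the larger side of the matrix. When $k$ tiles can cover all but an $\varepsilon$ fraction of the 1s, we cover all but an $O_k(\sqrt\varepsilon)$ fraction. For $k\ge9$ the square root is optimal unless $\mathcal P=\mathcal{NP}$. For $k=1$ we improve Hochbaum's ratio from 2 to $4/3$, which is optimal under the Small Set Expansion Hypothesis.

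**Keywords:** Boolean matrix factorization, database tiling, bicliques, hardness of approximation.

## 1 Introduction

A Boolean factorization can make two kinds of error: it can cover a 0, or leave a 1 uncovered. The Discrete Basis Problem (DBP) of Miettinen [Mie05] charges both equally. Many applications do not. Database tiling and formal concept analysis never cover a 0, while a summary used as a filter must never miss a 1. Miettinen closed his thesis by asking about non-metric loss functions, and about which losses permit finite approximation ratios.

When $k$ is part of the input, no loss that vanishes exactly on exact factorizations permits a finite ratio, because recognizing such factorizations is NP-hard. For fixed $k$ the symmetric loss is well understood: it has an approximation scheme [BBB+19, FGL+20]. We answer the question for the two one-sided losses at fixed $k$. They turn out to behave differently from the symmetric loss and from each other.

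| Constraint | $k$ | Polynomial-time guarantee | Hardness |
|---|---|---|---|
| Cover every 1 | any | ratio $2(k+1)^2$ | ratio $\Omega(k^2)$, for large $k$ |
| Cover no 0 | $1$ | ratio $4/3$ | ratio $4/3-\delta$, under SSEH |
| Cover no 0 | $2$ | ratio $18$ | |
| Cover no 0 | $\ge3$ | missed fraction $O_k(\sqrt\varepsilon)$ | ratio $N^{1/2-\delta}$ |
| Cover no 0 | $\ge9$ | as above, hence ratio $O_k(N)$ | $\Omega_k(\sqrt\varepsilon)$, and ratio $N^{1-\delta}$ |

Here $\varepsilon$ is the fraction of the 1s missed by an optimal solution, and SSEH is the Small Set Expansion Hypothesis. All other hardness entries are NP-hardness results. The ratios $2(k+1)^2$ and $18$ also hold when the forbidden error is allowed at any price at least that of the other error.

Section 2 defines the problems and proves the hardness results. Section 3 discusses related work, Section 4 presents the algorithms, and Section 5 lists what remains open.

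### 1.1 Notation

The input is a matrix $\mathbf C\in\{0,1\}^{n\times d}$ with $|\mathbf C|$ ones, and $N=\max\{n,d\}$. A *line* is a row or a column. We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$.

We describe a Boolean product $\mathbf S\otimes\mathbf B$ of inner dimension $k$ by *types*. Row $i$ has a type $s_i\subseteq[k]$, column $j$ has a type $b_j\subseteq[k]$, and entry $(i,j)$ is *covered* if $s_i\cap b_j\neq\emptyset$. The elements of $[k]$ are *labels*. The *tile* of label $l$ is $\{i:l\in s_i\}\times\{j:l\in b_j\}$. The optimal loss is denoted by OPT.

## 2 The One-Sided Discrete Basis Problem

### 2.1 Problem definition

**Problem 1 (Weighted DBP).** Given $\mathbf C$ and positive weights $w_0,w_1$, find types in $[k]$ minimizing
$$w_0\cdot\#\{\text{covered 0s}\}+w_1\cdot\#\{\text{uncovered 1s}\}.$$

One weight may be infinite, in which case that error is forbidden. We write $\mathrm{Above}_k$ for the case $(w_0,w_1)=(1,\infty)$ and $\mathrm{Below}_k$ for the case $(\infty,1)$.

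Once the column types are fixed, each row can choose its best type independently, and conversely. We may therefore assume that equal rows have equal types, and likewise equal columns.

Our reductions use a *list version* of these problems. It has $h$ labels, and every line has a list $L\subseteq[h]$ that must contain its type. The lists can be removed.

**Lemma 2.1.** *Let a list instance with $h$ labels have optimum $\lambda$. For any $k\ge3h$ and $W\ge1$, we can add $kW$ rows and $kW$ columns so that the resulting instance without lists satisfies*
$$\min\{\lambda,W\}\le\mathrm{OPT}\le\lambda\ \text{ for }\mathrm{Above}_k,\qquad \min\{\lambda,W^2\}\le\mathrm{OPT}\le\lambda\ \text{ for }\mathrm{Below}_k .$$

*Proof.* Use the labels $l,l',l''$ for $l\in[h]$, and $k-3h$ spare labels. For each label $t$, add $W$ *anchor* rows of nominal type $\alpha_t$ and $W$ anchor columns of nominal type $\beta_t$. Here $\alpha_l=\{l,l''\}$ and $\beta_l=\{l,l'\}$ for $l\in[h]$, and $\alpha_t=\beta_t=\{t\}$ for all other $t$. An original row with list $L$ has nominal type $\{l,l':l\in L\}$. An original column with list $L$ has nominal type $\{l,l'':l\in L\}$. An entry in an anchor line is 1 exactly when the two nominal types intersect.

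Given a list solution, give the anchors their nominal types and add to each original line the primed labels of its nominal type. This creates no new errors, so $\mathrm{OPT}\le\lambda$.

Conversely, take a solution of loss below $W$ for $\mathrm{Above}_k$, or below $W^2$ for $\mathrm{Below}_k$. It covers no 0 in an anchor line, and it covers every block $\alpha_t\times\beta_t$. For $t\ne u$, one of the blocks $\alpha_t\times\beta_u$ and $\alpha_u\times\beta_t$ is zero. So the $k$ diagonal blocks lie in $k$ different tiles, and we name the tiles accordingly.

A tile $t\notin[h]$ contains an anchor line that is zero on the original lines, so it covers no original entry. An original line in tile $l\in[h]$ has a 1 against the anchor of $l$, so $l$ is in its list. Restricting to $[h]$ gives a list solution of no greater loss. ■

### 2.2 Complexity of covering from below

**Lemma 2.2.** *There is a constant $c>0$ for which the following is NP-hard. Given a bipartite graph on $\nu$ vertices with lists in $[3]$, distinguish whether it has a proper list colouring, or has none even after any $c\nu$ vertices are deleted.*

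*Proof.* For some $\psi>0$ it is NP-hard to distinguish 3-colourable 5-regular graphs from those in which every 3-colouring makes a $\psi$ fraction of the edges monochromatic [FHKS02]. Give every vertex the list $[3]$. Replace each edge $uv$ by three paths, one for each colour $a$. If $a',a''$ are the other two colours, the inner vertices of the path have the lists $\{a,a'\},\{a',a''\},\{a'',a\}$, in this order.

The path can be coloured unless $u$ and $v$ both have colour $a$. The new graph is bipartite and has linear size, and deleting one vertex affects at most five original edges. ■

**Theorem 2.3.** *For every $k\ge3$ and $\delta>0$, it is NP-hard to approximate $\mathrm{Below}_k$ within $N^{1/2-\delta}$.*

*Proof.* Take a graph from Lemma 2.2 and let $a=\nu^{\lceil1/\delta\rceil}$. The matrix has three kinds of lines.

- For each $l\in[k]$ there are $a$ rows and $a$ columns *of colour* $l$. Such a row and such a column meet in a 1 exactly when their colours agree.
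- Each left vertex is a row and each right vertex is a column. Two vertices meet in a 0 exactly when they are adjacent. A vertex has 1s against colour $l$ exactly when $l$ is in its list.
- There are $a^2$ *demand* rows and $a^2$ demand columns. They have 0s against the colours $l>3$ and 1s elsewhere.

Suppose that there is a proper list colouring. Let tile $l$ consist of the lines and vertices of colour $l$, together with the demand lines if $l\le3$. It covers no 0, and the loss is at most $\nu^2+3\nu a\le4\nu a$.

Conversely, suppose that the loss is below $a^2$. Then the $k$ diagonal colour blocks are covered, necessarily by different tiles. Every vertex lies in a tile, since otherwise it loses $a^2$ ones against the demand lines. The colour of that tile is in its list, and adjacent vertices share no tile. This gives a proper list colouring.

The gap is at least $a^{1-\delta}/4$, and $N=O(a^2)$. ■

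**Theorem 2.4.** *Let $k\ge9$. There is $c_k>0$ such that, for every $0<\varepsilon<1$, it is NP-hard to distinguish instances of $\mathrm{Below}_k$ with $\mathrm{OPT}\le\varepsilon|\mathbf C|$ from those with $\mathrm{OPT}\ge c_k\sqrt\varepsilon\,|\mathbf C|$. It is also NP-hard to approximate $\mathrm{Below}_k$ within $N^{1-\delta}$, for every $\delta>0$.*

*Proof.* Take the vertices from Lemma 2.2 as lines, with their lists, and add $W\ge\nu$ demand rows and $W$ demand columns with list $[3]$. Put 0s at the edges and 1s elsewhere.

A proper list colouring gives loss at most $\nu^2$. In any list solution, the vertices of nonempty type can be properly coloured. So in the negative case at least $c\nu$ vertices have empty type, and the loss is at least $c\nu W$.

Lemma 2.1, with the same $W$, preserves both bounds. It gives $N\le(k+2)W$ and $W^2\le|\mathbf C|\le(k+2)^2W^2$. Take $W=\lceil\nu/\sqrt\varepsilon\rceil$ for the first claim and $W=\nu^{\lceil2/\delta\rceil}$ for the second. ■

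For $k=1$ we use a result of Manurangsi [Man18]. Under SSEH, for every $\delta>0$, it is NP-hard to distinguish $n\times n$ matrices with an all-1 square submatrix of side $(1/2-\delta)n$ from those with none of side $\delta n$. The optimal loss is at most $|\mathbf C|-(1/2-\delta)^2n^2$ in the first case and at least $|\mathbf C|-\delta n^2$ in the second. Since $|\mathbf C|\le n^2$, we obtain the following.

**Corollary 2.5.** *Under SSEH, it is NP-hard to approximate $\mathrm{Below}_1$ within any constant smaller than $4/3$.*

### 2.3 Complexity of covering from above

The idea is to force some row and some column to hold $\Omega(k)$ labels each, where a good solution needs only a few. A 0 is charged when both of its lines hold the same label, so the two gaps multiply. A single gadget does not suffice, because the rows could take all their labels and leave the columns with none. We therefore use a chain of gadgets whose two ends rule out the two extreme choices.

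We need two published theorems. A *2-to-1 game* is a bipartite graph $(X,Y)$ with an exactly two-to-one map $\pi_e:[2R]\to[R]$ on each edge. An edge $e=xy$ is satisfied if $\pi_e$ maps the value of $x$ to the value of $y$.

**Theorem 2.6 ([DKK+18, KMS23]).** *For every $\eta>0$ there is $R$ such that it is NP-hard to distinguish 2-to-1 games in which a $1-\eta$ fraction of the edges can be satisfied from those in which at most an $\eta$ fraction can.*

By the usual duplication of vertices and edges, we may assume that all vertices of $X$ have the same degree. Below, $\mathrm{Inf}^{\le\Delta}_r$ denotes the degree-$\Delta$ influence of coordinate $r$ under the uniform measure.

**Theorem 2.7 ([DMR09]).** *Let $T$ be a symmetric, irreducible and aperiodic Markov operator on a finite set $\Gamma$, and let $\varepsilon>0$. There are $\Delta$ and $\kappa>0$, independent of $R$, with the following property. If $f,f':\Gamma^R\to[0,1]$ have means above $\varepsilon$ and $\langle f,T^{\otimes R}f'\rangle=0$, then some $r$ has $\mathrm{Inf}_r^{\le\Delta}(f)\ge\kappa$ and $\mathrm{Inf}_r^{\le\Delta}(f')\ge\kappa$.*

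Call a pair of subsets of a finite set $\Omega$ *admissible* if one has density $\pi$ and the other has density greater than $1-\pi^2/4$.

**Lemma 2.8.** *Fix $\Omega$, finitely many admissible pairs $(P_\alpha,Q_\alpha)$, and $\varepsilon>0$. Given a set $V$ and relations $E_\alpha\subseteq V\times V$, it is NP-hard to distinguish the following cases.*

- ***Yes.*** *There are $V_0\subseteq V$ of density at least $1-\varepsilon$ and a uniformly distributed map $z:V_0\to\Omega$ such that every $(v,v')\in E_\alpha\cap V_0^2$ has $z(v)\in P_\alpha$ or $z(v')\in Q_\alpha$.*
- ***No.*** *Every subset of $V$ of density at least $\varepsilon$ contains a pair of $E_\alpha$, for every $\alpha$.*

*Proof.* We first define an operator $T_\alpha$ on $\Omega^2$ for each pair $(P,Q)=(P_\alpha,Q_\alpha)$. The relations will be symmetric, so we may assume that $Q$ is the set of density greater than $1-\pi^2/4$. Let $F=\Omega^2\setminus Q^2$ and $G=P^2\cap Q^2$. Their densities are below and above $\pi^2/2$, respectively.

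Put $T_\alpha(a,a')=T_\alpha(a',a)=1/|G|$ for $a\in F$ and $a'\in G$. Let $r(a)=1-|F|/|G|$ on $G$, and $r(a)=1$ on $Q^2\setminus G$. For $a,a'\in Q^2$ put $T_\alpha(a,a')=r(a)r(a')/\sum r$. All other entries are zero. This operator is symmetric, Markov, irreducible and aperiodic. If $T_\alpha(a,a')>0$, then for all components $\omega$ of $a$ and $\omega'$ of $a'$,
$$\omega\in P\ \text{ or }\ \omega'\in Q. \tag{2.1}$$

Choose $\Delta,\kappa$ from Theorem 2.7 for all the operators $T_\alpha$ and for $\varepsilon/2$. Let $t=\lceil4\Delta/\kappa\rceil$, and take a game from Theorem 2.6 with $\eta<\varepsilon/(2(t+1)^4)$.

A *star* is a vertex $x\in X$ together with a sequence of $t+1$ edges at $x$, repetitions allowed. Let $V$ consist of the pairs $(\tau,w)$, where $\tau$ is a star and $w\in\Omega^{2R}$. An edge $e$ of $\tau$ groups the coordinates of $w$ into the $R$ pairs $\pi_e^{-1}(r)$, giving a point $w^e\in(\Omega^2)^R$. Put $((\tau,w),(\tau',w'))$ in $E_\alpha$ if some edges $e\in\tau$ and $e'\in\tau'$ have the same end in $Y$ and $T_\alpha^{\otimes R}(w^e,w'^{e'})>0$.

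Suppose that an assignment satisfies a $1-\eta$ fraction of the edges. Let $V_0$ consist of the pairs whose stars have all edges satisfied. Let $z(\tau,w)$ be the coordinate of $w$ named by the value of $x$. The Yes case follows from (2.1).

Now suppose that a set of density $\varepsilon$ contains no pair of $E_\alpha$. Let $f_\tau$ be its indicator on the fibre of $\tau$, and call $\tau$ *dense* if $f_\tau$ has mean above $\varepsilon/2$. At least an $\varepsilon/2$ fraction of the stars are dense. Define
$$L_\tau=\{a\in[2R]:\mathrm{Inf}_a^{\le2\Delta}(f_\tau)\ge\kappa/2\}.$$
These influences sum to at most $2\Delta$, so $|L_\tau|\le t$.

The degree-$\Delta$ influence of a grouped pair is at most the sum of the degree-$2\Delta$ influences of its two members. Theorem 2.7 therefore shows that $\pi_e(L_\tau)$ meets $\pi_{e'}(L_{\tau'})$ whenever edges $e,e'$ of dense stars $\tau,\tau'$ end at the same $y$. Let $L_y$ be one such projected list for each $y$ that has one.

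Each of the $t+1$ edges of a dense star $\tau$ maps some member of $L_\tau$ into the list at its end. Two of them use the same member. Hence, for a random $x$ and independent random edges $e=xy$ and $e'=xy'$, the sets $\pi_e^{-1}(L_y)$ and $\pi_{e'}^{-1}(L_{y'})$ intersect with probability at least $\varepsilon/(t+1)^2$.

Give each $y$ a random value from $L_y$. Give each $x$ a random value from $\pi_e^{-1}(L_y)$, for a random edge $e=xy$. The expected fraction of satisfied edges is at least $\varepsilon/(2t^2(t+1)^2)>\eta$. So a game of value at most $\eta$ gives the No case. ■

**Parameters.** Fix a sufficiently large constant $m$, and let $I=\lceil\log_8m\rceil$. For $0\le j\le I$ put
$$\delta_j=2^{-j}/100,\qquad\gamma_j=\delta_j^2/64 .$$
Define probabilities $\rho_I=0$, $\rho_{-I}=1$, and
$$\rho_j=\frac{32^{-j}}{\gamma_jm}\quad(1\le j<I),\qquad \rho_{-j}=\frac{7(j+1)}{\gamma_jm}\quad(0\le j<I).$$
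They lie in $[0,1]$ because $\gamma_jm=\Omega(m^{1/3})$. For $j\le I-2$ we have $\rho_j\rho_{-j-1}=O((j+1)2^{-j}m^{-2})$, and $\rho_{I-1}=O(m^{-2})$. Thus
$$\sum_{p=-I}^{I-1}\rho_p\,\rho_{-p-1}=O(m^{-2}). \tag{2.2}$$

Let $M$ be a common denominator of the $\rho_p$, and let $\Omega=[M]^m$. For $|p|<I$ and $D,D'\subseteq[m]$ of size at least $\gamma_{|p|}m$, define
$$P_{p,D,D'}=\{z:z_c\le\rho_pM\text{ for some }c\in D\},\qquad Q_{p,D,D'}=\{z:z_c\le\rho_{-p}M\text{ for some }c\in D'\}.$$
With $j=|p|$, one of these sets has density at least $32^{-j}/2$ and the other has density at least $1-e^{-7(j+1)}$. The pair is therefore admissible.

Apply Lemma 2.8 with $\varepsilon=2^{-m3^m}/m$ to obtain $V$ and the relations $E_{p,D,D'}$. For $|p|=I$, set $E_{p,D,D'}=V\times V$.

**The list instance.** Rows and columns are both indexed by tuples $(p,u,g,v)$, with *layer* $p\in\{-I,\dots,I\}$, $u\in[4^m]$, $g\in\mathbb Z_3^m$ and $v\in V$. Write $A(g)=\{c:g_c=0\}$. The main labels are the pairs $(p\bmod3,\,c)$ with $c\in[m]$. The lists contain the following labels.

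| | Paid labels | Free labels |
|---|---|---|
| Row $(p,u,g,v)$ | $(p,c)$, $c\in A(g)$ | $(p-1,c)$, $c\notin A(g)$ |
| Column $(p,u,g,v)$ | $(p-1,c)$, $c\in A(g)$ | $(p,c)$, $c\notin A(g)$ |

As an exception, rows of layer $I$ and columns of layer $-I$ have no paid labels. A line *buys* $c$ if its type contains its paid label with coordinate $c$.

The entry in row $(p,u,g,v)$ and column $(p',u',g',v')$ is of one of three kinds.

- It is a *test entry* if $p'=p$ and $u'=u$. Let $D=A(g)\setminus A(g')$ and $D'=A(g')\setminus A(g)$. The entry is 1 exactly when $|D|,|D'|\ge\gamma_{|p|}m$ and $(v,v')\in E_{p,D,D'}$.
- It is a *price entry* if $p'=p+1$ and $g'$ differs from $g+\mathbf1$ in at most one coordinate. It is 0.
- Otherwise it is a *filler entry*, and it is 1.

**Lemma 2.20 (filler).** *The filler entries are the union of $O(m)$ rectangles.*

*Proof.* The entries with $p'\notin\{p,p+1\}$ form $2I+1$ rectangles. The entries with $p'\equiv p\pmod 2$ and $u'\neq u$ are all fillers. They are a union of $8m$ rectangles, obtained by fixing the parity and a bit in which $u$ and $u'$ differ.

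It remains to cover the entries in which $p$ and $p'$ have opposite parity and $g'$ is at distance at least 2 from $g+\mathbf1$. These too are all fillers. Split $[m]$ at random into two parts, and hash the restriction of a string to each part to one random bit. The entries of opposite parity in which both bits of $g+\mathbf1$ and $g'$ differ form eight rectangles. These contain only pairs at distance at least 2, and each such pair with probability at least $1/8$. Since $9^m(7/8)^{18m}<1$, some choice of $18m$ trials covers all of them. ■

We add one free label for each of these rectangles to the lists of its lines. The instance now has $h=O(m)$ labels.

For $c\in A(g)$, let $\varphi_c(g)$ be $g+\mathbf1$ with coordinate $c$ reset to 0. This is a bijection of $\{g:g_c=0\}$. Comparing the lists gives two facts.

**(a)** A test entry is covered only if its row buys a coordinate in $D$ or its column buys one in $D'$. This also suffices when both lines hold their free labels.

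**(b)** A price entry is covered exactly when $g'=\varphi_c(g)$ for some $c\in A(g)$ and both lines buy $c$.

Let $x_p(g,c)$ be the fraction of pairs $(u,v)$ for which row $(p,u,g,v)$ buys $c$. Define $y_p(g,c)$ in the same way for columns. Put $\Lambda=(4^m|V|)^2m3^{m-1}$. By (b), the number of covered price entries is
$$\Lambda\sum_{p=-I}^{I-1}\mathbb E\big[x_p(g,c)\,y_{p+1}(\varphi_c(g),c)\big], \tag{2.3}$$
where $(g,c)$ is uniform subject to $g_c=0$.

**Lemma 2.10.** *In the Yes case, the list instance has loss $O(\Lambda/m^2)$.*

*Proof.* Every line takes its free labels. A line with $v\notin V_0$ takes its whole list. For $v\in V_0$, a row of layer $p$ buys $c\in A(g)$ if $z(v)_c\le\rho_pM$, and a column does so if $z(v)_c\le\rho_{-p}M$.

All 1s among the test entries are covered, by (a) and Lemma 2.8. In the two end layers this holds because one side buys everything. The fillers are covered by their own labels.

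We have $x_p\le\rho_p+\varepsilon$ and $y_p\le\rho_{-p}+\varepsilon$. By (2.2), the quantity (2.3) is $O(\Lambda/m^2)$. The only other 0s are test entries. There are $(2I+1)4^m9^m|V|^2=O((3/4)^m\Lambda)$ test entries in all. ■

**Lemma 2.11.** *In the No case, every list solution has loss at least $0.8\Lambda$.*

*Proof.* Fix $p$ and $u$, and write $\delta=\delta_{|p|}$ and $\gamma=\gamma_{|p|}$. The *signature* of $v$ is the map $g\mapsto s(g)\subseteq A(g)$, where $s(g)$ is the set of coordinates bought by the row or by the column $(p,u,g,v)$. There are at most $2^{m3^m}$ signatures. So all but a $1/m$ fraction of $V$ lies in signature classes of density at least $\varepsilon$.

Fix such a class. It contains a pair of every $E_{p,D,D'}$. By (a), whenever $D=A(g)\setminus A(g')$ and $D'=A(g')\setminus A(g)$ both have size at least $\gamma m$,
$$s(g)\cap D\ne\emptyset\quad\text{or}\quad s(g')\cap D'\neq\emptyset. \tag{2.4}$$

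Call $g$ *deficient* if $|A(g)\setminus s(g)|\ge\delta m$. For each deficient $g$, choose $\hat s(g)$ between $s(g)$ and $A(g)$ with $|A(g)\setminus\hat s(g)|=\lceil\delta m\rceil$. If $\hat s(g)=\hat s(g')$, then $|D|=|D'|$ and both alternatives in (2.4) fail. Hence $|D|=|D'|<\gamma m$. The number of sets $A(g)$ with a given value of $\hat s$ is thus at most
$$\Big(\sum_{i\le\gamma m}\binom mi\Big)^2\le2^{4\sqrt\gamma\,m}=2^{\delta m/2},$$
because the binary entropy of $\gamma$ is at most $2\sqrt\gamma$.

For uniform $g$, the set $A(g)$ has the distribution $\mu(A)=(1/3)^{|A|}(2/3)^{m-|A|}$. For deficient $g$ we have $\mu(A(g))\le2^{-\delta m}\mu(\hat s(g))$. Summing over the values of $\hat s$ shows that $g$ is deficient with probability at most $2^{-\delta m/2}$.

Now average over $u$, $v$ and $g$. Since $\delta m=\Omega(m^{2/3})$,
$$\mathbb E|A(g)\setminus s(g)|\le\delta m+m2^{-\delta m/2}+1\le2\delta m .$$
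Let $\bar x_p$ and $\bar y_p$ be the means of $x_p$ and $y_p$. As $\mathbb E|A(g)|=m/3$, we obtain
$$\bar x_p+\bar y_p\ge1-6\delta_{|p|}.$$

Finally, $xy\ge x+y-1$ on $[0,1]^2$, each $\varphi_c$ is a bijection, and $\bar x_I=\bar y_{-I}=0$. The sum in (2.3) is therefore at least
$$\sum_{p=-I}^{I-1}(\bar x_p+\bar y_{p+1}-1)\ \ge\ 1-6\sum_{p=-I}^{I}\delta_{|p|}\ \ge\ 0.82 .\qquad■$$

For large $k$, choose $m=\Theta(k)$ with $3h\le k$. The construction has polynomial size, because $m$ is a constant. Lemmas 2.10 and 2.11, and Lemma 2.1 with $W\ge\Lambda$, prove our main hardness result.

**Theorem 2.12.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate $\mathrm{Above}_k$ within $ck^2$.*

## 3 Related work

**Symmetric loss.** Ban et al. [BBB+19] and Fomin et al. [FGL+20] gave approximation schemes for fixed $k$. Applying them to a weighted loss costs the ratio of the weights, so they give no guarantee for one-sided loss. Theorems 2.3 and 2.12 show that the schemes have no one-sided counterpart in general. Weights on the two errors already appear in the heuristic of Miettinen et al. [MMG+08].

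**Tilings and bicliques.** $\mathrm{Below}_k$ is the minimization form of the Maximum $k$-tiling Problem of Geerts, Goethals and Mielikäinen [GGM04]. Their approximation result needs an oracle for an NP-hard problem. Belohlavek and Trnecka [BT15] study the same constraint through formal concepts. $\mathrm{Below}_1$ is the bipartite edge biclique problem, for which Hochbaum [Hoc98] gave ratio 2. A version of $\mathrm{Above}_k$ that partitions the rows was studied by Faure et al. [FCGS07]. We know of no earlier approximation threshold for either one-sided problem.

**Techniques.** Hardness of bipartite list colouring goes back to Kratochvíl [Kra93]. Lemma 2.8 follows the long-code analysis of Dinur, Mossel and Regev [DMR09], and its stars come from Khot and Regev [KR08]. Lemma 2.20 uses a standard protocol for small Hamming distance [Yao03]. Replacing an unknown centre by a data row is the idea behind Lemma 2.18 of [Mie05]. Threshold rounding under hard binary constraints is familiar from [Hoc98, HMNR12]. The chain of layers in Section 2.3 and its quadratic price are, to our knowledge, new.

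## 4 Algorithms

### 4.1 A common relaxation

Scale the weights so that the *cheap* error costs 1 and the *dear* error costs $w\in[1,\infty]$. Let $\chi$ be the value of the entries on which cheap errors occur. Thus $\chi=0$ when $w_1=w$, and $\chi=1$ when $w_0=w$.

A *fractional solution* gives every row $i$ a distribution $x_i$ on types, and every column $j$ a distribution $y_j$. Write $x_{il}$ and $y_{jl}$ for the probabilities of holding label $l$. Let $Q(x,y)$ be the expected number of cheap errors when all types are drawn independently. Define
$$Z(x,y)=\begin{cases}\sum_{c_{ij}=1}\big(1-\sum_l\min\{x_{il},y_{jl}\}\big)_+&\text{if }\chi=0,\\[3pt]\sum_{c_{ij}=0}\max_l\,(x_{il}+y_{jl}-1)_+&\text{if }\chi=1.\end{cases}$$
The function $Z$ is convex and piecewise linear. At an integral solution it counts the dear errors. The function $Q$ is bilinear, but it can be linearized.

**Lemma 4.1.** *In time $N^{O(2^k)}$, times a polynomial in the encoding length of $w$, we can find a fractional solution with $Q+wZ\le2\,\mathrm{OPT}$.*

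*Proof.* For every type $s$, guess the number $n_s$ of rows of that type in an optimal solution. If $n_s>0$, also guess the row $a_s$ of that type with the fewest errors. Impose the constraints $\sum_ix_i(s)=n_s$.

Let $q_j(s)$ be the probability that a row of type $s$ and a column type drawn from $y_j$ produce the value $1-\chi$. Define the linear function
$$L(x,y)=\sum_{s:\,n_s>0}\Big(\sum_ix_i(s)\,\big|\{j:c_{ij}=\chi\ne c_{a_sj}\}\big|+n_s\sum_{j:\,c_{a_sj}=\chi}q_j(s)\Big).$$
We have $Q=\sum_{c_{ij}=\chi}\sum_sx_i(s)q_j(s)$. Splitting this sum according to the value of $c_{a_sj}$ gives $Q\le L$.

Now evaluate $L$ at the optimal solution, and consider a row $i$ of type $s$. Each column counted by the first term is a cheap error of row $i$ or a dear error of row $a_s$. The second term charges row $i$ with the cheap errors of $a_s$. So row $i$ contributes at most its own cheap errors plus all errors of $a_s$. By the choice of $a_s$, this is at most twice its cheap errors plus its dear errors.

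Hence $L+wZ\le2\,\mathrm{OPT}$ at the optimal solution. For each guess, minimize $L+wZ$ by linear programming, and keep the best result. If $w=\infty$, impose $Z=0$ instead. ■

### 4.2 An algorithm for expensive uncovered 1s

**Theorem 4.2.** *For every fixed $k$, the Weighted DBP with $w_1\ge w_0$ has a polynomial-time $2(k+1)^2$-approximation. This includes $\mathrm{Above}_k$.*

*Proof.* Apply Lemma 4.1. Give each line every label that it holds with probability at least $1/(k+1)$.

If a 0 is covered, its row and column share such a label, so it contributes at least $(k+1)^{-2}$ to $Q$. If a 1 is uncovered, then $\sum_l\min\{x_{il},y_{jl}\}<k/(k+1)$, so it contributes more than $1/(k+1)$ to $Z$. The loss is at most $(k+1)^2(Q+wZ)$. ■

Together with Theorem 2.12, this determines the approximability of $\mathrm{Above}_k$ up to an absolute constant factor.

### 4.3 Algorithms for expensive covered 0s

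**Theorem 4.3.** *For $k\le2$, the Weighted DBP with $w_0\ge w_1$ has a polynomial-time 18-approximation. This includes $\mathrm{Below}_2$.*

*Proof.* Apply Lemma 4.1. If $k=1$, set $x_{i2}=y_{j2}=0$. Draw $\theta$ uniformly from $(1/3,2/3)$, and use the tiles
$$\{i:x_{i1}>\theta\}\times\{j:y_{j1}>1-\theta\},\qquad\{i:x_{i2}>1-\theta\}\times\{j:y_{j2}>\theta\}.$$
Tile $l$ covers $(i,j)$ with probability at most $3(x_{il}+y_{jl}-1)_+$. So the expected number of covered 0s is at most $6Z$.

Consider a 1 that contributes $q$ to $Q$. We claim that it is uncovered with probability at most $9q$, and we may assume $q<1/9$. If its row missed one tile and its column missed the other, each would lack the corresponding label with probability at least $1/3$. This would give $q\ge1/9$.

So the entry is uncovered only if its row or its column misses both tiles. The row does so with probability at most $3(1-x_{i1}-x_{i2})_+\le3x_i(\emptyset)\le3q$, and the same bound holds for the column. This proves the claim.

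The expected loss is at most $9(Q+wZ)$. There are only $O(N)$ different outcomes, and we try them all. ■

The next two algorithms remove the 0s from a rectangle by deleting lines. A cheapest set of lines meeting all the 0s is a minimum-weight vertex cover in a bipartite graph, so it can be found in polynomial time.

**Theorem 4.4.** *For every fixed $k$, we can find in polynomial time a solution of $\mathrm{Below}_k$ with loss $O(k^32^k)\sqrt{\mathrm{OPT}\cdot|\mathbf C|}$. In particular, the approximation ratio is $O_k(N)$.*

*Proof.* Let $K=2(k+1)^2$. Theorem 4.2 with equal weights gives a product $\mathbf P$ with at most $K\cdot\mathrm{OPT}$ errors. In each tile $R\times J$ of $\mathbf P$, give the rows weight $|J|$ and the columns weight $|R|$. Delete from the tile a minimum-weight set of lines meeting its 0s.

Let $\mathbf P^*$ be an optimal solution of $\mathrm{Below}_k$, and let $e$ be the number of entries covered by $\mathbf P$ but not by $\mathbf P^*$. Then $e\le(K+1)\mathrm{OPT}$. Each tile has area $a\le(K+1)|\mathbf C|$.

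Divide the rows and the columns of a tile into classes by their types in $\mathbf P^*$. Call a class *rare* if it contains at most a $\sqrt{e/a}$ fraction of its side. A 0 of the tile lies in a product of two classes that $\mathbf P^*$ does not cover. This product has area at most $e$, so one of the two classes is rare.

The rare classes therefore meet all the 0s, and their total weight is at most $2^{k+1}\sqrt{ea}$. The final loss is at most
$$K\cdot\mathrm{OPT}+k2^{k+1}(K+1)\sqrt{\mathrm{OPT}\cdot|\mathbf C|}.$$
Since $\mathrm{OPT}\le|\mathbf C|\le N^2$ and OPT is an integer, both claims follow. ■

**Theorem 4.5.** *$\mathrm{Below}_1$ has a polynomial-time $4/3$-approximation.*

*Proof.* For every entry $c_{ij}=1$, let $R'$ be the set of rows with a 1 in column $j$, and let $J'$ be the set of columns with a 1 in row $i$. Weight each line of $R'\times J'$ by its number of 1s in this submatrix. Delete a minimum-weight set of lines meeting the 0s. Return the best tile found.

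Let $R\times J$ be an optimal tile, with $|R|=r$ and $|J|=c$. Consider the iteration in which $i$ is a row of $R$ with the fewest 1s and $j$ is a column of $J$ with the fewest 1s. Then $R\subseteq R'$ and $J\subseteq J'$. Write $|R'|=r+a$ and $|J'|=c+b$. Let $z\le ab$ be the number of 1s in $(R'\setminus R)\times(J'\setminus J)$.

Deleting the lines outside $R$ and $J$ is feasible. Its weight counts these $z$ ones twice, and the other 1s of $R'\times J'$ outside the optimal tile once. So our loss is at most $\mathrm{OPT}+z$. It is also at most $|\mathbf C|=\mathrm{OPT}+rc$.

By the choice of $i$ and $j$, every row of $R$ has at least $b$ ones outside $J$, and every column of $J$ has at least $a$ ones outside $R$. Hence
$$\mathrm{OPT}\ge rb+ac+z\ge2\sqrt{rc\,z}+z\ge3\min\{rc,z\}.$$
The loss is therefore at most $\frac43\mathrm{OPT}$. ■

## 5 Conclusions and future work

At fixed $k$, the approximability of the Discrete Basis Problem depends on which error is expensive. Unless $\mathcal P=\mathcal{NP}$, covering all 1s has approximation threshold $\Theta(k^2)$, and covering no 0s admits a constant ratio exactly when $k\le2$. For $k\ge9$, the best possible guarantee for the latter problem turns a missed fraction $\varepsilon$ into $\Theta_k(\sqrt\varepsilon)$.

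We have not determined the constant in the $\Theta(k^2)$ threshold, or the best ratio for $\mathrm{Below}_2$. For $3\le k\le8$, the exponent of the best ratio for $\mathrm{Below}_k$ is only known to lie between $1/2$ and $1$. Our running time $N^{O(2^k)}$ is impractical except for very small $k$. It is open whether the same guarantees can be reached in time $f(k)N^{O(1)}$.
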